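# Every neighbor counts: A hierarchy theorem for $k$-nearest-neighbor classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-neighbor classifier stores $m$ labeled prototypes and lets the $k$ closest ones vote. We ask how many prototypes are needed to compute the same classifier with only $k'<k$ neighbors. On finite domains, including the Boolean cube, we determine the worst-case answer: it is $m^{k-k'+1}$, up to a factor that depends only on $k$. Earlier methods give at most $m^{k/k'}$. On integer grids, halving $k$ can require exponentially many prototypes for inputs of polynomial bit length. For exact representation in Euclidean space, the loss of a single neighbor can already require $(m/k)^{\Omega(k)}$ prototypes. The lower bounds hold for every method of predicting from the set of nearest neighbors.

## 1 Introduction

The $k$-nearest-neighbor rule is one of the oldest classifiers in machine learning [CH67]. Its main cost is the set of prototypes that it must store and search, and methods for shrinking this set are nearly as old as the rule [Har68]. Hajnal, Liu and Turán [HLT22] turned this cost into a complexity measure. The *$k$-nearest-neighbor complexity* of a function is the least number of prototypes with which the rule computes it. They also raised the question of what role $k$ plays.

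DiCicco, Podolskii and Reichman [DPR25] answered the question at its extremes. They exhibited a function that has polynomial complexity when $k$ is unrestricted and exponential complexity when $k=1$. This does not say how two given values of $k$ compare, which is the subject of this paper:

> *How many prototypes is one neighbor worth?*

The known lower bounds rest on counting cells. A rule with $N$ prototypes and $k'$ neighbors cuts space into at most $\binom N{k'}$ convex cells, so it cannot compute a function that needs more. But a target with $m$ prototypes and $k$ neighbors needs at most $\binom mk$ cells. The argument therefore stops at $N\approx m^{k/k'}$. It leaves open whether half of the neighbors can always be dropped at the price of squaring the number of prototypes.

| Domain | Limit of cell counting | Lower bound here | Upper bound |
|---|---|---|---|
| Boolean cube | $m^{k/k'}$ | $m^{k-k'+1}$ | $m^{k-k'+1}$ |
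| Integer grid, $\mathrm{poly}(m)$ input bits | $m^{k/k'}$ | $m^{k-k'+1}$ | $m^{k-k'+1}$ |
| Euclidean space | $m^{k/k'}$ | $m^{(k-2)/4}$, even for $k'=k-1$ | $m^{k}$ |

*Table 1: Worst-case number of prototypes needed to reproduce an $m$-prototype, $k$-neighbor classifier with $k'<k$ neighbors. Factors that depend only on $k$ are omitted. The upper bounds allow the prototypes one extra coordinate.*

**Our contribution.** We show that the cost is governed by the difference $k-k'$, rather than by the ratio $k/k'$.

**Informal Theorem 1.1** (The value of a neighbor). *Let $k'<k$.*

1. *On a finite domain, every $k$-neighbor classifier with $m$ prototypes can be reproduced with $k'$ neighbors and $m^{k-k'+1}$ prototypes. For an explicit classifier, at least $\frac1{4k}\left(\frac m{2k}\right)^{k-k'+1}$ are necessary.*
2. *In $\mathbb R^m$, a $k$-neighbor classifier whose prototypes are the standard basis vectors cannot be reproduced with $k'$ neighbors and fewer than $\left(\frac m{700k}\right)^{(k-2)/4}$ prototypes.*

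So on finite domains each neighbor is worth one factor of $m$. For example, passing from 101 neighbors to 51 raises the number of prototypes to the power 51 in the worst case, whereas cell counting certifies a power below 2.

**Proof ingredients.** The formal statements are Theorems 3.1, 3.7 and 3.9. All three proofs group the cells by their *marginal* prototype, the one ranked exactly $k'$-th. Suppose that the target depends on $d$ signs, and that each comparison with the marginal prototype is decided by at most one of them. For every sign that matters, one of its two values puts a new prototype ahead of the marginal one. There is room for only $k'-1$ of these. Each prototype is therefore marginal in at most about $d^{k'-1}$ cells, and the number of cells is *linear* in the number of prototypes.

The work lies in forcing arbitrary prototypes to behave in this way. On the cube we use a random restriction. On the grid there is too little precision to simplify all comparisons at once, so we fix the signs adaptively inside shrinking boxes. In Euclidean space we follow a crease along which two groups of prototypes are tied. Along the crease, a sign that would have used one neighbor uses two.

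### 1.1 Discussion and related work

The closest work is [HLT22] and [DPR25]. The second paper connects nearest-neighbor representations with the min-plus threshold functions of Hansen and Podolskii [HP15]. It proves exponential lower bounds for explicit functions of $n$ bits when $k\le n^{1-\epsilon}$, together with the separation mentioned above. Its lower bounds replace the $k$ nearest prototypes by the best of all $k$-subsets, which is the classical description of an order-$k$ Voronoi diagram as a power diagram [Aur87]. This step is what limits them to $m^{k/k'}$. Anthony [Ant26] gives further results on the number of prototypes for random and symmetric Boolean functions.

Choosing the $k$ largest of $m$ affine scores is also how mixture-of-experts layers route their inputs. Boix-Adsera and Rigollet [BR25] compare cell counts to prove $L^2$ separations between such layers when $\binom N{k'}<c\binom mk^{0.99}$. Our lower bounds concern functions of the selected set alone, but they continue to hold when $\binom N{k'}$ is far larger than $\binom mk$.

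Simplifying threshold functions by a random restriction and the Littlewood–Offord inequality [Erd45] is a standard method in circuit complexity; see, for example, [KW16]. Lemma 3.5 adapts it to our target.

## 2 Notation and preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\binom d{\le q}=\sum_{j\le q}\binom dj$. Throughout, $r=\lceil k/2\rceil$ and $s=\lfloor k/2\rfloor$. For an integer $y$, let $\operatorname{sgn}y$ be $+1$ if $y\ge1$ and $-1$ otherwise, and apply this to vectors coordinatewise. A *subcube* of $\{\pm1\}^d$ is obtained by fixing some coordinates. For $F:\{\pm1\}^d\to\{0,1\}$, let $\operatorname{sub}(F)$ be the least number of parts in a partition of $\{\pm1\}^d$ into subcubes on which $F$ is constant.

**Nearest-neighbor rules.** A *$k$-router* on $X\subseteq\mathbb R^n$ is a finite family $(\ell_a)_{a\in A}$ of affine functions, called *scores*, such that at every $x\in X$ some $k$ scores are strictly larger than all the others. Their indices form the set $\operatorname{Top}(x)$. The *size* of the router is $|A|$. We use three complexity measures for $f:X\to\{0,1\}$.

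- $\mathrm R_k(f)$ is the least size of a $k$-router that *determines* $f$, meaning that $f(x)$ is a function of $\operatorname{Top}(x)$.
- $\mathrm{NN}^+_k(f)$ is the least size of a *weighted rule* for $f$. This is a $k$-router with labels in $\{0,1\}$ such that $f(x)=1$ exactly when at least $k/2$ members of $\operatorname{Top}(x)$ have label 1.
- $\mathrm{NN}_k(f)$ is the least size of such a rule in which $\ell_a(x)=\|x\|^2-\|x-p_a\|^2$ for *prototypes* $p_a\in\mathbb R^n$. This is the measure of [HLT22].

Thus $\mathrm R_k\le \mathrm{NN}^+_k\le \mathrm{NN}_k$. Our hard functions have small $\mathrm{NN}_k$ and large $\mathrm R_{k'}$, so the separations hold for all three measures.

**Remark 2.1** (Ties and votes). If $X$ is finite, adding small generic constants makes the scores distinct at every point and preserves all strict inequalities. When the scores are distinct, the vote is 1 exactly when the $r$-th largest score with label 1 exceeds the $(s+1)$-th largest score with label 0. Missing scores count as $-\infty$.

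**Remark 2.2** (Weights cost one coordinate). Given a score $\ell(x)=\langle w,x\rangle+c$, let $p=\big(w/2,\sqrt{K-c-\|w\|^2/4}\big)\in\mathbb R^{n+1}$, for a large $K$ common to all scores. Then $\|x\|^2-\|(x,0)-p\|^2=\ell(x)-K$. So a weighted rule on $X$ is an ordinary rule on $X\times\{0\}$.

If $X$ is a cube or a finite grid, a small perturbation of these prototypes removes all ties on the cube or grid of one more dimension. Hence every $g:X\to\{0,1\}$ has an extension $f$, with one more variable, such that $\mathrm{NN}_k(f)\le \mathrm{NN}^+_k(g)$. By restriction, $\mathrm R_{k'}(f)\ge \mathrm R_{k'}(g)$.

## 3 The exchange rate between neighbors and prototypes

We treat the Boolean cube, integer grids and Euclidean space in turn. The cube comes first because the counting argument is simplest there.

### 3.1 Separation on the Boolean cube

**Theorem 3.1** (Value of a neighbor; Boolean cube). *Let $1\le k'<k$ and $m\ge4k$. There is a function $f:\{0,1\}^n\to\{0,1\}$, with $n=m^{O(k-k')}$, such that*
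$$\mathrm{NN}_k(f)\le m\qquad\text{and}\qquad \mathrm R_{k'}(f)\ge\frac1{4k}\Big(\frac m{2k}\Big)^{k-k'+1}.\tag{3.1}$$

The exponent is optimal for every pair $k'<k$, by the following simulation.

**Proposition 3.2** (Trading neighbors for prototypes). *If $X$ is finite, $k'<k$ and $\mathrm{NN}^+_k(f)\le m$, then $\mathrm{NN}^+_{k'}(f)\le m^{k-k'+1}$.*

*Proof.* A constant function needs only $k'$ scores, so let $f$ be nonconstant. Take an optimal rule, with distinct scores at each point. It has at least $r$ scores with label 1 and at least $s+1$ with label 0. Put $t_1=r-\lceil k'/2\rceil$ and $t_0=s-\lfloor k'/2\rfloor$, so that $t_1+t_0=k-k'$.

For every set $S$ of $t_1$ indices with label 1 and $t_0$ indices with label 0, and every $a\notin S$, create the score
$$\ell_{S,a}=\Lambda\sum_{b\in S}\ell_b+\ell_a$$
and give it the label of $a$. There are at most $m^{k-k'+1}$ new scores.

At any $x$, the sum over $S$ has a unique maximizer $S^*$. It consists of the $t_1$ best indices with label 1 and the $t_0$ best with label 0. Since $X$ is finite, one large $\Lambda$ ensures that at every $x$ the scores $\ell_{S^*,a}$ exceed all the others. There are more than $k'$ of them. By Remark 2.1, the new vote compares the old score of rank $t_1+\lceil k'/2\rceil=r$ among label 1 with the old score of rank $t_0+\lfloor k'/2\rfloor+1=s+1$ among label 0. This is the old vote. ∎

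We now define the target. Let $h=\lfloor(m-k)/2\rfloor$ and $d=2h$, and split $[d]$ into groups $G_1,G_2$ of size $h$. For $\sigma\in\{\pm1\}^d$, let $c_1$ and $c_2$ count the plus signs in the two groups, and set
$$F(\sigma)=1\iff c_1\ge r\ \text{ and }\ c_2\le s.\tag{3.2}$$

**Lemma 3.3** (The target).

(a) *If $y=(y_1,\dots,y_d)$ is an affine map with integer values on a finite set $X$, then $\mathrm{NN}^+_k(F(\operatorname{sgn}y))\le m$.*

(b) $\displaystyle\operatorname{sub}(F)\ge\frac1{4k}\Big(\frac m{2k}\Big)^{k-k'+1}\binom d{\le k'-1}$.

*Proof.* (a) Give label 1 to the scores $y_i-\frac12$ for $i\in G_1$. Give label 0 to the scores $\Lambda(y_i-\frac12)$ for $i\in G_2$, and to $k$ copies of the zero function. Take $\Lambda$ large and break ties by Remark 2.1. The ranking begins with the plus signs of $G_2$, then those of $G_1$, then the zeros. So the top $k$ contain $\min\{c_1,\max(k-c_2,0)\}$ scores with label 1. This number is at least $r$ exactly when $F=1$. The size is $d+k\le m$.

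(b) Consider the $\binom hr\binom hs$ points with $c_1=r$ and $c_2=s$, at which $F=1$. Suppose that a subcube contains two of them, $\sigma$ and $\sigma'$. If they differ in $G_1$, then $\sigma$ has a plus sign at a free coordinate of $G_1$. Otherwise it has a minus sign at a free coordinate of $G_2$. In both cases, flipping that sign makes $F=0$. Hence $\operatorname{sub}(F)\ge\binom hr\binom hs$.

This product is the largest of the $k+1$ terms in Vandermonde's identity for $\binom dk$. Since $d-k+1\ge m-2k\ge m/2$,
$$\binom hr\binom hs\ge\frac1{2k}\binom dk=\frac1{2k}\binom d{k'-1}\prod_{j=k'}^k\frac{d-j+1}{j}\ge\frac1{2k}\binom d{k'-1}\Big(\frac m{2k}\Big)^{k-k'+1}.$$
Finally, $d+1\ge3k$ gives $\binom d{j-1}\le\frac12\binom dj$ for $j\le k$. Therefore $\binom d{\le k'-1}\le2\binom d{k'-1}$. ∎

The next lemma is the counting argument. Call a family of everywhere-distinct scores on $\{\pm1\}^d$ *simple* if, for all $a\ne b$, the sign of $\ell_a-\ell_b$ depends on at most one coordinate.

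**Lemma 3.4** (Counting by the marginal score). *For a simple $k'$-router of size $N$, the cube $\{\pm1\}^d$ splits into at most $N\binom d{\le k'-1}$ subcubes on each of which $\operatorname{Top}$ is constant.*

*Proof.* Fix an index $a$. Let $J$ be the set of coordinates on which some comparison with $\ell_a$ depends. For $i\in J$, choose an index $b(i)$ and a sign $\epsilon_i$ such that $\ell_{b(i)}(\sigma)>\ell_a(\sigma)$ exactly when $\sigma_i=\epsilon_i$. The indices $b(i)$ are distinct.

The set of scores above $\ell_a$ is determined by $(\sigma_i)_{i\in J}$. So the set where $\ell_a$ has rank exactly $k'$ is a disjoint union of subcubes that fix $J$, and $\operatorname{Top}$ is constant on each. On such a subcube, $\sigma_i=\epsilon_i$ holds for at most $k'-1$ indices $i\in J$. There are thus at most $\binom d{\le k'-1}$ of them. Summing over $a$ proves the lemma. ∎

It remains to encode the signs so that every small router becomes simple on part of the domain. Use bits $u_{i,l},v_{i,l}$ for $i\in[d]$ and $l\in[B]$, and put
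$$y_i=\sum_{l=1}^B2^l\,(u_{i,l}-v_{i,l}).\tag{3.3}$$
Define a random affine map $\Phi:\{\pm1\}^d\to\{0,1\}^{2dB}$ as follows. Draw independent uniform levels $\lambda_1,\dots,\lambda_d\in[B]$. For $l>\lambda_i$, set $u_{i,l}=v_{i,l}=0$. For $l\le\lambda_i$, set
$$(u_{i,l},v_{i,l})=\Big(\frac{1+\xi_{i,l}}2,\frac{1-\xi_{i,l}}2\Big),$$
where $\xi_{i,\lambda_i}=\sigma_i$ and the other $\xi_{i,l}$ are independent uniform signs. The highest nonzero term of (3.3) dominates the rest, so $\operatorname{sgn}y(\Phi(\sigma))=\sigma$.

**Lemma 3.5** (Random restriction). *Take $N$ scores that are everywhere distinct on $\{0,1\}^{2dB}$. The probability that their compositions with $\Phi$ are not simple is less than $2N^2d^3/\sqrt B$.*

The proof is in Appendix A.1.

*Proof of Theorem 3.1.* Let $t=k-k'$ and $B=4m^{4t+10}$, and let $g=F(\operatorname{sgn}y)$ with $y$ as in (3.3). Lemma 3.3(a) gives $\mathrm{NN}_k^+(g)\le m$. Take a $k'$-router of size $N=\mathrm R_{k'}(g)$ that determines $g$, and remove its ties. By Proposition 3.2, $N\le m^{t+1}$, so $2N^2d^3/\sqrt B\le1$.

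By Lemma 3.5, some outcome of $\Phi$ makes the router simple. The composed router determines $g\circ\Phi=F$, and Lemma 3.4 yields
$$\operatorname{sub}(F)\le N\binom d{\le k'-1}.$$
Lemma 3.3(b) now gives the lower bound on $N$. Finally, Remark 2.2 extends $g$ to a function $f$ of $2dB+1$ bits that satisfies (3.1). ∎

The same two lemmas also rule out approximation.

**Corollary 3.6** (Average-case separation). *Let $k=2d+1$. There are a Boolean function $f$ with $\mathrm{NN}_k(f)\le2k$ and an input distribution with the following property. Any function determined by a $k'$-router with $k'\le d/4$ and size at most $e^{d/16}$ agrees with $f$ with probability at most $\frac12+e^{-\Omega(d)}$.*

The proof is in Appendix A.2.

### 3.2 Separation on integer grids

In Theorem 3.1, the input length grows polynomially with the lower bound. With integer features, inputs of polynomial length in $m$ suffice.

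**Theorem 3.7** (Value of a neighbor; integer grids). *Let $1\le k'<k$ and $m\ge4k$. There is a function $f:\{-T,\dots,T\}^n\to\{0,1\}$, with $n\le m$ and $\log T=O(m(k-k')\log m)$, that satisfies (3.1).*

Taking $m=4k$ gives a classifier with $4k$ prototypes and $O(k^3\log k)$ input bits that needs $2^{\Omega(k)}$ prototypes once $k$ is halved. Taking $m=k^2$ gives a lower bound that is superpolynomial in the input length whenever $k-k'\to\infty$. By Proposition 3.2, this last condition is necessary.

The grid is too coarse for a union bound over all pairs of scores. We replace Lemmas 3.4 and 3.5 by the following statement.

**Lemma 3.8** (From routers to subcubes). *Let $F:\{\pm1\}^d\to\{0,1\}$ be arbitrary. Suppose that a $k'$-router of size $N$ determines $F(\operatorname{sgn}x)$ on $\{-T,\dots,T\}^d$, where $T\ge(400dN)^{2d+k'+2}$. Then $\operatorname{sub}(F)\le N\binom d{\le k'-1}$.*

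*Proof sketch.* We build a decision tree whose nodes are nested boxes. At each node we move one coordinate away from zero, in both directions, and shrink the ranges of the others. The coordinate is chosen so that one of two things happens. Either no score is marginal in both children, or in one child a new score stays above the marginal one. The second event occurs at most $k'-1$ times along a path. A leaf is therefore identified by one marginal score and at most $k'-1$ depths. Appendix B gives the complete proof.

*Proof of Theorem 3.7.* Let $g(x)=F(\operatorname{sgn}x)$ with $F$ from (3.2), and let $T=(400\,d\,m^{k-k'+1})^{2d+k'+2}$. Lemma 3.3(a) and Proposition 3.2 give $\mathrm R_{k'}(g)\le m^{k-k'+1}$, so Lemma 3.8 applies to an optimal router. Conclude with Lemma 3.3(b) and Remark 2.2. ∎

### 3.3 Separation in Euclidean space

The multiplier $\Lambda$ in Proposition 3.2 exists because the domain is finite. In Euclidean space the proposition is false. Let $m$ be even, and split $[m]$ into halves $G_1,G_2$. Let $f_{m,k}$ be the $k$-neighbor classifier with prototypes $e_1,\dots,e_m$, labeled 1 on $G_1$ and 0 on $G_2$. Thus $f_{m,k}(x)=1$ when at least half of the $k$ largest coordinates of $x$ lie in $G_1$.

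**Theorem 3.9** (Value of a neighbor; Euclidean space). *Let $k\ge3$, let $m\ge4k$ be even, and let $1\le k'<k$. Any $k'$-router that determines $f_{m,k}$ on a subset of $\mathbb R^m$ of full Lebesgue measure has size at least*
$$\Big(\frac m{700k}\Big)^{(k-2)/4}.$$

For an upper bound, take $k'$ copies of the score $\sum_{j\in S}x_j$ for every $k$-set $S$, labeled by the vote of $S$. This weighted rule computes $f_{m,k}$ almost everywhere and has size $k'\binom mk$. So once $m/k$ exceeds a large constant, the complexity is $(m/k)^{\Theta(k)}$ for *every* $k'<k$, and it falls to at most $m$ at $k'=k$.

*Proof sketch.* Let $\tau$ be the $k'$-th largest score. Suppose that $\tau$ is differentiable along every axis at the origin. Then each coordinate that we move uses up a neighbor, and $k'$ moves exhaust them while the target is still undecided. So $\tau$ has a crease along some axis.

We then move the other coordinates while adjusting this one to stay on a crease. The scores on each side of the crease must separately account for the target, so a move that would use one neighbor uses two. The neighbors can then pay for only about half of $k$ positive coordinates, and the size of the router must pay for the rest. Appendix C gives the complete proof.

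## 4 Limitations and future directions

On the Boolean cube, our hard function has more variables than the lower bound that we prove. Theorem 3.1 determines the worst-case relation between the two complexities, but it does not separate classes defined by $\mathrm{poly}(n)$ prototypes. Theorem 3.7 does so for integer features. Whether the same holds for Boolean features remains open.

The matching upper bound uses weighted prototypes, or equivalently one extra coordinate. We do not know whether this can be avoided. The two bounds also differ by a factor $k^{O(k-k')}$.

Theorem 3.9 concerns exact representation, and its constant $1/4$ may not be optimal. Exactness cannot simply be dropped: under any fixed distribution with a density, the error of the construction in Proposition 3.2 tends to zero as $\Lambda\to\infty$.

## A Proofs for the Boolean separation, Theorem 3.1

We prove Lemma 3.5, which was the only deferred step, and then Corollary 3.6.

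### A.1 The random restriction makes every comparison simple

We use the following form of the Littlewood–Offord inequality.

**Proposition A.1** ([Erd45]). *Let $c_1,\dots,c_q$ be real numbers with $|c_l|\ge w>0$, and let $\xi_l$ be independent uniform signs. Then $\sum_lc_l\xi_l$ lies in any given open interval of length $2w$ with probability at most $2^{-q}\binom q{\lfloor q/2\rfloor}\le(q+1)^{-1/2}$.*

*Proof of Lemma 3.5.* We may assume $d\ge2$. Fix $a\ne b$ and let $D=\ell_a-\ell_b$. Let $w_{i,l}$ be half the difference between the coefficients of $u_{i,l}$ and $v_{i,l}$ in $D$. Then
$$D(\Phi(\sigma))=\theta+\sum_iw_i\sigma_i,\qquad w_i=w_{i,\lambda_i},\qquad \theta=\theta_0+\sum_i\sum_{l<\lambda_i}w_{i,l}\,\xi_{i,l},$$
where $\theta_0$ depends only on the levels.

Let $|w_i|\ge|w_j|$ be the two largest magnitudes. If the sign of $D\circ\Phi$ is not a function of $\sigma_i$ alone, then for some $\epsilon\in\{\pm1\}$,
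$$|w_i|\ge|w_j|>0\qquad\text{and}\qquad|\theta+\epsilon w_i|\le(d-1)|w_j|.\tag{A.1}$$

We bound the probability of (A.1) for fixed $i\ne j$ and $\epsilon$. Condition on all levels except $\lambda_i$. This fixes $w_j$, which we may assume is nonzero, and the set $E=\{l:|w_{i,l}|\ge|w_j|\}$. The event requires $\lambda_i\in E$.

If $\lambda_i$ is the $z$-th smallest element of $E$, then $\theta$ contains $z-1$ independent signed terms of magnitude at least $|w_j|$. Condition also on the remaining signs. The second inequality in (A.1) confines the sum of these terms to a set covered by $d$ open intervals of length $2|w_j|$. By Proposition A.1, this has probability at most $d/\sqrt z$. Hence (A.1) has probability at most
$$\frac1B\sum_{z=1}^B\frac d{\sqrt z}\le\frac{2d}{\sqrt B}.$$
There are at most $2d^2$ choices of $(i,j,\epsilon)$ and fewer than $N^2/2$ pairs $\{a,b\}$. A union bound completes the proof. ∎

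### A.2 Proof of Corollary 3.6

Take $B=2^d$ in (3.3). Let $c$ be the number of plus signs in $\operatorname{sgn}y$, and let $g=c\bmod2$. We compute $g$ with a ladder of constant scores, similarly to the treatment of symmetric gates in [DPR25].

Each label receives the $d$ scores $y_i-\frac12$ and $d+1$ constants. For $j=0,\dots,d$, the constants are $\frac j{4d}$ with label 1 and $\frac j{4d}+\frac{(-1)^j}{16d}$ with label 0. Both sequences are increasing and lie in $(-\frac12,\frac12)$. In each label, the $(d+1)$-th largest score is therefore the constant with $j=c$. Since $r=s+1=d+1$, Remark 2.1 shows that the vote is $c\bmod 2$. So $\mathrm{NN}^+_k(g)\le2k$, and Remark 2.2 gives an extension $f$ with $\mathrm{NN}_k(f)\le2k$.

Draw the input $(\Phi(\sigma),0)$, with $\sigma$ uniform and independent of $\Phi$. Take a $k'$-router of size $N$, and remove its ties. If $\Phi$ makes it simple, then any function that it determines is constant on the subcubes of Lemma 3.4. Parity is balanced on each subcube that is not a single point. The probability of agreement is thus at most
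$$\frac12+N\binom d{\le d/4}2^{-d}+\frac{2N^2d^3}{2^{d/2}}.$$
Hoeffding's inequality gives $\binom d{\le d/4}2^{-d}\le e^{-d/8}$. For $N\le e^{d/16}$, the last two terms are $e^{-\Omega(d)}$. ∎

## B Proof for the grid separation, Theorem 3.7

It remains to prove Lemma 3.8. Section B.1 analyzes one branching step, and Section B.2 builds the tree and counts its leaves.

We regard the scores as functions on all of $\mathbb R^d$. Write $a_j$ for the slope of $\ell_a$ in coordinate $j$, and $\tau(x)$ for the $k'$-th largest score, counted with multiplicity. For a nonempty convex set $Q$, define
$$C(Q)=\{a:\ell_a=\tau\text{ somewhere on }Q\},\qquad U(Q)=\{a:\ell_a>\tau\text{ everywhere on }Q\}.$$
By continuity, every other score is below $\tau$ throughout $Q$. We always have $C(Q)\ne\emptyset$ and $|U(Q)|\le k'-1$. Passing to a subset of $Q$ can only shrink $C$ and enlarge $U$.

A *box* is specified by a set $J\subseteq[d]$ of free coordinates, an integer center $z$ that vanishes exactly on $J$, and a radius $\rho$. It consists of the points $x$ with $|x_j|\le\rho$ for $j\in J$ and $x_j=z_j$ otherwise. Put $L=400dN$, and let $Q'$ denote the box $Q$ with its radius divided by $L$. The *spread* of $Q$ is
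$$\Delta=\max\{|a_j-b_j|:\ a,b\in C(Q'),\ j\in J\},$$
with $\Delta=0$ if $J$ is empty.

### B.1 One branching step

**Lemma B.1** (Split or gain). *Let $Q$ have integer radius $\rho\ge L^2$. Suppose that $U(Q')=U(Q)$, and that the spread $\Delta$ is positive and is attained at coordinate $i$. Then there is an integer $u\in[\rho/2,\rho]$ with the following property. Let $Q^\pm\subseteq Q$ be the boxes with centers $z\pm ue_i$, free coordinates $J\setminus\{i\}$ and radius $\rho/L^2$. Then either $C(Q^+)\cap C(Q^-)=\emptyset$, or $U(Q^\epsilon)\supsetneq U(Q)$ for some sign $\epsilon$.*

*Proof.* Choose a score that equals $\tau$ at $z$, and subtract it from all scores. This changes none of the sets above. Now $\tau(z)=0$, and $C(Q')$ contains a score that is identically zero. Put
$$v_a=\ell_a(z),\qquad\rho'=\rho/L,\qquad\delta=d\rho'\Delta=\frac{\rho\Delta}{400N}.$$

*Step 1: slopes are bounded by heights.* Members of $C(Q')$ have free slopes of magnitude at most $\Delta$. On $Q'$, the function $\tau$ is continuous and piecewise equal to these members. Hence $|\tau|\le\delta$ on $Q'$, and
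$$|v_a|\le2\delta\quad\text{for }a\in C(Q').\tag{B.1}$$
We claim that
$$\rho'|a_j|\le|v_a|+\delta\quad\text{for every }a\text{ and every }j\in J.\tag{B.2}$$
For $a\in C(Q')$, this follows from $\rho'\Delta\le\delta$. If $\ell_a<\tau$ on $Q'$, then evaluation at $z\pm\rho'e_j$ gives $v_a+\rho'|a_j|\le\delta$. If $\ell_a>\tau$ on $Q'$, it gives $v_a-\rho'|a_j|\ge-\delta$. Either inequality implies (B.2).

*Step 2: the choice of $u$.* Write $v_a^\pm=v_a\pm ua_i$. We choose $u$ so that
$$|v_a^\pm|\ge\frac{|v_a|}{20N}\quad\text{for every }a\text{ and both signs.}\tag{B.3}$$
An index $a$ can violate this only if $v_aa_i\ne0$ and $|u-u_a|<u_a/(20N)$, where $u_a=|v_a/a_i|$. If this interval meets $[0,\rho]$, then $u_a\le2\rho$, so it contains at most $\rho/(5N)+1$ integers. In total, at most $\rho/5+N<\rho/2$ integers of $[\rho/2,\rho]$ are excluded. A valid $u$ therefore exists.

*Step 3: scores vary little on the children.* For $x\in Q^\pm$, inequalities (B.2) and (B.3) give
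$$|\ell_a(x)-v_a^\pm|\le\frac dL\,(|v_a|+\delta)\le\frac{|v_a^\pm|}{20}+\delta.$$
Define the increasing functions $\underline\phi(v)=v-|v|/20-\delta$ and $\overline\phi(v)=v+|v|/20+\delta$, and put $\tau^\epsilon=\tau(z+\epsilon ue_i)$. Order statistics are monotone and commute with increasing functions. So on $Q^\epsilon$ we have
$$\underline\phi(v_a^\epsilon)\le\ell_a\le\overline\phi(v_a^\epsilon),\qquad\underline\phi(\tau^\epsilon)\le\tau\le\overline\phi(\tau^\epsilon).\tag{B.4}$$

*Step 4: a common score forces a gain.* Suppose that $c\in C(Q^+)\cap C(Q^-)$. Then $c\notin U(Q)=U(Q')$. So either $v_c<0$ or (B.1) applies to $c$. In both cases $-v_c\ge|v_c|-4\delta$.

Choose $b\in C(Q')$ to maximize $|b_i-c_i|$. This maximum is at least $\Delta/2$. It is also at least $|c_i|$, because $C(Q')$ contains the zero score. Let $\epsilon$ be the sign of $b_i-c_i$, and put
$$\mu=|v_c|+u|b_i-c_i|,\qquad w=v_c^\epsilon.$$
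Then $|w|\le\mu$ and $\mu\ge\rho\Delta/4\ge100\delta$. By (B.1),
$$v_b^\epsilon-w=v_b-v_c+u|b_i-c_i|\ge\mu-6\delta\ge0.94\mu.$$

On $[-2\mu,2\mu]$, both $\underline\phi$ and $\overline\phi$ move their argument by at most $0.11\mu$. Since $\ell_c=\tau$ somewhere on $Q^\epsilon$, (B.4) gives
$$\underline\phi(\tau^\epsilon)\le\overline\phi(w)\le w+0.11\mu<\underline\phi(w+0.25\mu).$$
Hence $\tau^\epsilon<w+0.25\mu$. Applying (B.4) again, everywhere on $Q^\epsilon$ we have
$$\tau\le\overline\phi(w+0.25\mu)\le w+0.36\mu\qquad\text{and}\qquad\ell_b\ge\underline\phi(w+0.94\mu)\ge w+0.83\mu.$$
So $b\in U(Q^\epsilon)$. On the other hand $b\in C(Q')\subseteq C(Q)$, so $b\notin U(Q)$. ∎

### B.2 Building the tree and counting its leaves

*Proof of Lemma 3.8.* Start from the box with all coordinates free and radius $L^{2d+k'+2}\le T$. At each node, replace $Q$ by $Q'$ for as long as $U(Q')\ne U(Q)$. If the resulting box has spread zero, the node is a leaf. Otherwise give it the children $Q^\pm$ from Lemma B.1.

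Along any path there are at most $k'-1$ replacements, because each one enlarges $U$. There are at most $d$ branchings. Every radius is therefore a power of $L$ that is at least $L^2$, as Lemma B.1 requires.

Each branching fixes the sign of one coordinate, so the leaves correspond to a partition of $\{\pm1\}^d$ into subcubes. We claim that $F$ is constant on each. At a leaf, the members of $C(Q')$ have the same free slopes. For any such member $a$, the function $\tau-\ell_a$ is continuous and takes finitely many values on $Q'$, so it is identically zero there. It follows that the set $\{a:\ell_a\ge\tau\}$ is constant on $Q'$. At grid points this set is $\operatorname{Top}$. The grid points of $Q'$ realize every sign pattern on the free coordinates, which proves the claim.

Call an internal node *split* if $C(Q^+)\cap C(Q^-)=\emptyset$. At each other internal node, mark one child in which $U$ is strictly larger. A path enters at most $k'-1$ marked children. Encode a leaf by an index $a$ in the set $C$ of its box, together with the depths at which its path enters a marked child.

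This code determines the path. At a split node, the path goes to the unique child whose set $C$ contains $a$. At any other node, the recorded depths give the choice. Hence there are at most $N\binom d{\le k'-1}$ leaves. ∎

## C Proof for the Euclidean separation, Theorem 3.9

Fix a $k'$-router of size $N$ that determines $f=f_{m,k}$ on a set of full measure. The argument has four parts.

1. Wherever the target is undecided, many scores are tied at the margin (Section C.1).
2. The marginal score has a crease at the origin (Section C.2).
3. We can move another coordinate while staying on a crease (Section C.3).
4. Counting the resulting paths gives the bound (Section C.4).

We keep the notation $\tau$, $C$, $U$ and $a_j$ from Appendix B, now applied to single points. Write $\langle a,v\rangle=\sum_ja_jv_j$. Let $\tau_x(v)$ be the $(k'-|U(x)|)$-th largest of the numbers $\langle a,v\rangle$ with $a\in C(x)$. Strict inequalities at $x$ persist nearby. So for all sufficiently short vectors $v$,
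$$\begin{aligned}\tau(x+v)&=\tau(x)+\tau_x(v),\\ C(x+v)&=\{a\in C(x):\langle a,v\rangle=\tau_x(v)\},\\ U(x+v)&=U(x)\cup\{a\in C(x):\langle a,v\rangle>\tau_x(v)\}.\end{aligned}\tag{C.1}$$
The letter $\eta$ denotes a positive number, chosen anew at each step, that keeps the move inside an open neighborhood on which (C.1) holds.

### C.1 Critical points have many tied scores

Call $x$ *critical* if its $r$-th largest coordinate in $G_1$ and its $(s+1)$-th largest coordinate in $G_2$ are both zero. Since $k\ge3$, both $r$ and $s+1$ are at most $k-1$. So $x$ is critical whenever it has

- at most $r-1$ positive coordinates in $G_1$,
- at most $s$ positive coordinates in $G_2$, and
- at least $k-1$ zero coordinates in each group.

**Lemma C.1.** *Let $x$ be critical, and let $Z$ be its set of zero coordinates. Then $|C(x)|\ge|Z|$. Moreover, for every $j\in Z$, the slope $a_j$ is not constant over $a\in C(x)$.*

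*Proof.* The set $Z$ meets both groups. Fix $j\in Z\cap G_1$ and $j'\in Z\cap G_2$, and let $H$ be the hyperplane on which these two coordinates are equal. Slightly raise some of the other zero coordinates and lower the rest. We can do this so that $j$ has rank $r$ in $G_1$ and $j'$ has rank $s+1$ in $G_2$, with neither tied within its group. Near the resulting point, $f$ takes opposite values on the two sides of $H$.

Move this point within $H$ to a point $x'$ that lies on no hyperplane $\{\ell_a=\ell_b\}$ other than $H$. Take $x'$ close enough to $x$ that (C.1) applies. Suppose that no pair in $C(x)$ has $\{\ell_a=\ell_b\}=H$. Then the ordering of $C(x)$ is constant near $x'$, and so is $\operatorname{Top}$ wherever it is defined. The router would then fail to determine $f$.

Hence two members of $C(x)$ have gradients that differ by a nonzero multiple of $e_j-e_{j'}$. This proves the second claim. As $j$ and $j'$ vary, these vectors span a space of dimension $|Z|-1$, which proves the first. ∎

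### C.2 There is a crease at the origin

Say that $x$ is an *$i$-crease* if $\tau_x(e_i)\ne-\tau_x(-e_i)$. This means that the two one-sided derivatives of $\tau$ in coordinate $i$ differ at $x$.

**Lemma C.2.** *The origin is an $i$-crease for some $i$.*

*Proof.* Suppose not, and put $\gamma_j=\tau_0(e_j)=-\tau_0(-e_j)$. By (C.1), the members of $C(0)$ with $a_j>\gamma_j$ lie in $U(\eta e_j)$, and those with $a_j<\gamma_j$ lie in $U(-\eta e_j)$. Thus fewer than $k'$ members of $C(0)$ can share a $j$-th slope other than $\gamma_j$.

Since $k'\le k-1=(r-1)+s$, we can choose $k'$ coordinates with at most $r-1$ in $G_1$ and at most $s$ in $G_2$. Starting at the origin, we move these coordinates one at a time. Every point visited is critical and has at least $m-k'\ge k'$ zero coordinates.

Let $x$ be the current point and $j$ the next coordinate. By Lemma C.1, some $b\in C(x)$ has $b_j\ne\gamma_j$. Let $\epsilon$ be the sign of $b_j-\gamma_j$, and move to $x'=x+\eta\epsilon e_j$. The set $C(x')\subseteq C(0)$ has at least $k'$ members by Lemma C.1. By (C.1) they all have the same $j$-th slope, which must therefore be $\gamma_j$. It follows that $b\in U(x')\setminus U(x)$.

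After $k'$ moves we have $|U|\ge k'$, which is impossible. ∎

### C.3 Following the crease

Fix $i$ from Lemma C.2, and define
$$\Pi(x)=\big\{\{a,b\}\subseteq C(x):a_i\ne b_i\big\}.$$
This set is nonempty at every $i$-crease.

**Lemma C.3** (Split or double gain). *Let $x$ be an $i$-crease such that $x\pm\eta e_i$ are critical. Let $j\ne i$ satisfy $x_j=0$. There are $i$-creases $x^+$ and $x^-$ that differ from $x$ only in coordinates $i$ and $j$, with*
$$x^+_j>0>x^-_j,\qquad\Pi(x^\pm)\subseteq\Pi(x),\qquad U(x^\pm)\supseteq U(x),$$
*such that at least one of the following holds:*

1. $\Pi(x^+)\cap\Pi(x^-)=\emptyset$;
2. $|U(x^+)|\ge|U(x)|+2$;
3. $|U(x^-)|\ge|U(x)|+1$.

*Proof.* For each sign, the function $t\mapsto\tau_x(te_i\pm e_j)$ is continuous and piecewise affine. Its slope is $\tau_x(e_i)$ near $+\infty$ and $-\tau_x(-e_i)$ near $-\infty$. These slopes differ, so the function has a breakpoint $t_\pm$. Put
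$$v^\pm=t_\pm e_i\pm e_j,\qquad x^\pm=x+\eta v^\pm.$$
By (C.1), both points are $i$-creases and satisfy the stated inclusions.

Suppose that alternative 1 fails, and let $\{a,b\}\in\Pi(x^+)\cap\Pi(x^-)$. Then
$$t_\pm(a_i-b_i)\pm(a_j-b_j)=0.$$
Since $a_i\ne b_i$, we get $t_-=-t_+$. Writing $v=v^+$, we thus have $v^-=-v$ and $\tau_x(\pm v)=\pm\langle a,v\rangle$. By (C.1), a member $c$ of $C(x)$ enters $U(x^+)$ if $\langle c,v\rangle>\langle a,v\rangle$. It enters $U(x^-)$ if $\langle c,v\rangle<\langle a,v\rangle$. To obtain alternative 2 or 3, it therefore suffices to find two members with $\langle c,v\rangle\ne\langle a,v\rangle$.

Consider the subsets $C(x+\eta e_i)$ and $C(x-\eta e_i)$ of $C(x)$. The $i$-th slope equals $\tau_x(e_i)$ throughout the first and $-\tau_x(-e_i)$ throughout the second, so they are disjoint. By Lemma C.1, the $j$-th slope is nonconstant on each. Hence $\langle c,v\rangle$ is nonconstant on each, and each supplies one of the two members. ∎

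### C.4 Proof of the separation

Put $p=k-2$. Let $(p_1,p_2)$ be $(r-2,s)$ if $i\in G_1$, and $(r-1,s-1)$ if $i\in G_2$. In both cases $p_1,p_2\ge0$ and $p_1+p_2=p$. Choose sets $H_1\subseteq G_1\setminus\{i\}$ and $H_2\subseteq G_2\setminus\{i\}$, each of size $q=m/2-k\ge m/4$.

Call a sign pattern on $H_1\cup H_2$ *admissible* if it has exactly $p_1$ plus signs in $H_1$ and $p_2$ in $H_2$. The number of admissible patterns is
$$\binom q{p_1}\binom q{p_2}\ge(q/p)^p.$$

Order $H_1\cup H_2$, and consider the tree of prefixes of admissible patterns. Assign the origin to the root. If $x$ is assigned to an internal node and $j$ is the next coordinate, apply Lemma C.3 and assign $x^\pm$ to whichever children exist.

The lemma applies at every node. Whatever the sign of coordinate $i$, there are at most $r-1$ positive coordinates in $G_1$ and at most $s$ in $G_2$. At least $k-1$ coordinates of each group are never moved. So $x\pm\eta e_i$ are critical. Give each internal node type 1, 2 or 3, according to the first alternative that holds there.

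We encode an admissible pattern by three pieces of data.

- **A pair in the set $\Pi$ of its leaf.** This pair belongs to $\Pi$ at every ancestor, so it determines the choice at every node of type 1. There are at most $N^2$ possibilities.
- **The depths at which it takes a plus sign at a node of type 2.** Each such step adds at least two members to $U$, and $|U|\le k'-1\le p$. So there are at most $p/2$ such depths, and at most $\binom{2q}{\le p/2}\le(4eq/p)^{p/2}$ possibilities.
- **Its sequence of signs at nodes of type 3.** This sequence has at most $p$ plus signs, by admissibility. It has at most $p$ minus signs, since each one enlarges $U$. After padding it to length $2p$, there are at most $4^p$ possibilities.

Walking down from the root recovers the pattern from these data. Therefore
$$(q/p)^p\le N^2\,(4eq/p)^{p/2}\,4^p.$$
Rearranging and using $q\ge m/4$ gives
$$N\ge\Big(\frac q{64ep}\Big)^{p/4}\ge\Big(\frac m{700k}\Big)^{(k-2)/4}.\qquad∎$$
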